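# Beyond the Square Root in Coordinated Inventory Stocking and Assortment Customization

Claude

*Autonomous unpublished manuscript*

We study a firm that divides $K$ units of storage among $n$ products and then, over $T$ time periods, tailors an assortment to the type of each arriving customer and to the remaining stock. Stocking according to the fluid linear program can lose order $\sqrt T$ against the true optimum, even if the optimal assortment policy is used afterwards. We determine how much of this loss a polynomial-time algorithm can recover. We assume substitutable choice, a tractable single-customer assortment problem, and a lower bound $\delta$ on $K/T$ and on the arrival probability of each type. Our bounds involve a condition number $\kappa\in[1,2\sqrt T]$ of the linear program, which stays bounded when an instance with a unique fluid solution is scaled up. We suppress logarithms and polynomial factors in $n$, the number of types and $1/\delta$. Under a general choice model, our algorithm loses $\sqrt\kappa\,T^{1/4}$. Under multinomial logit and Markov chain models in which every considered product and the no-purchase option is the first choice with probability at least $\delta$, it loses only $\kappa$. Unless $NP=RP$, none of these three exponents can be lowered. For well-conditioned instances, the best efficiently attainable loss is therefore polylogarithmic under Markov chain choice and has exponent exactly $1/4$ under general choice. Without conditioning, the exponent is exactly $1/2$, even under the multinomial logit model.

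## 1. Introduction

A retailer that customizes its assortments has two defenses against random demand. It can hold safety stock, and it can steer customers toward the products that have sold slowly. The right amount of one depends on the other. A product may deserve little safety stock because its demand is easy to redirect, and a product with no place in the average plan may be worth keeping in reserve. Fluid models replace demand by its mean, so they see neither effect.

Bai et al. (2025) formulate this coordination problem. Under a general choice model, they obtain a $1-O((n/K)^{1/3})$ fraction of the optimal revenue, which is a loss of order $T^{2/3}$ when capacity is proportional to the horizon. They stock according to a linear programming surrogate and ask whether other surrogates can do better. A routine argument reduces the loss to $O(n+\sqrt{nT})$, but no rule that maximizes their surrogate can go below order $\sqrt T$. That is also the scale of safety stock, so guarantees of this order cannot distinguish a good choice of safety stock from a poor one. In this paper, we compare directly with the optimal value of the dynamic program and ask how far below $\sqrt T$ an efficient algorithm can go.

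**Technical Contributions:** The answer depends on the choice model and on a number $\kappa$ that measures the size of the set of nearly optimal fluid solutions. In the table below, $\widetilde O$ hides powers of $\log T$ and polynomial factors in $n$, the number of customer types and $1/\delta$. The parameter $\delta$ is the lower bound in Assumptions 2.1 and 2.2.

| Choice model | Loss of our algorithm | Unattainable unless $NP=RP$ |
|---|---|---|
| Markov chain, including multinomial logit (Assumptions 2.1 and 2.2) | $\widetilde O(\kappa)$ | $\widetilde O(\kappa^{1-\epsilon})$ |
| General (Assumption 2.1) | $\widetilde O(\kappa^{1/2}\,T^{1/4})$ | $\widetilde O(\kappa^{1/2-\epsilon}\,T^{1/4})$ and $\widetilde O(\mathrm{poly}(\kappa)\,T^{1/4-\epsilon})$ |

*Surrogate Construction.* Our surrogate is a newsvendor problem with linear programming recourse. Demand follows a static plan, except for some customers in the last $\widetilde O(\kappa\sqrt T)$ periods, who are used for steering. The difficulty is that demand depends on the policy, so the optimal policy faces different randomness than ours. We couple the two and show that the maximum of the surrogate is at least the true optimum, up to the revenue from one sale.

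*Assortment Customization Decisions.* Optimized inventories sit near the kinks of the fluid value function, where the usual analysis of re-solving fails. We show that the demand noise from the static phase smooths these kinks. Reserve products receive no such noise, but under Markov chain choice their shadow prices are controlled by those of the other products. This gives the polylogarithmic bound.

*Complexity.* Our lower bounds concern the stocking decision alone, and they hold even if the optimal policy is supplied for free. The hardness result of Bai et al. (2025) comes from indivisible units and fades as capacity grows. Ours comes from risk pooling and persists at large capacity.

**Related Literature:** Sun et al. (2024) improve the constant factor of Bai et al. (2025) under the multinomial logit model to $\frac12(1-\frac1e)-\epsilon$. Feldman et al. (2026) give constant-factor reductions to the single-customer problem under general choice. Without customization, Mouchtaki et al. (2026) obtain a loss of order $\sqrt{nT}$, up to logarithms, under Markov chain choice. These guarantees do not involve $\kappa$, and none goes below $\sqrt T$.

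When inventories are given, losses below $\sqrt T$ are well studied. Reiman and Wang (2008) use one late re-solve, and Jasin and Kumar (2012) obtain a bounded loss under nondegeneracy. Our budget update is the martingale correction of the latter paper and of Jasin (2014). Vera et al. (2021) and the preprint arXiv:2612.29836 give constant-regret results that include customer choice. These papers do not choose the stock.

The closest work that does is Arlotto et al. (2023), who obtain a horizon-independent loss for joint placement and fulfillment. Epstein and Ma (2024) analyze the sample average version of the hindsight surrogate, which is a newsvendor network in the sense of Van Mieghem and Rudi (2002). Demand is exogenous in these models, and the hindsight surrogate is concave in the stock. Under customer choice, the assortments also determine the variance of demand, and our lower bounds show that a polynomially bounded, horizon-independent guarantee is unattainable in general. Our upper bound is an information relaxation (Brown et al. 2010), and our reductions use the pooling effect of Eppen (1979).

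**Organization:** Section 2 formulates the problem. Section 3 gives the surrogate, the algorithm and the main results. Section 4 shows that the surrogate bounds the optimum. Section 5 gives the policy, and Section 6 sharpens its analysis under Markov chain choice. Section 7 concludes. The hardness proofs are in the appendices.

## 2. Problem Formulation

We use the model of Bai et al. (2025). The products are $\mathcal N=\{1,\ldots,n\}$, with revenues $r_i\in[0,1]$, and there are $m$ customer types. In each of $T\ge2$ periods, at most one customer arrives, independently across periods. She has type $j$ with probability $\lambda_{jt}$. We observe her type and offer a set $S$ of products that are in stock, and she buys product $i$ with probability $\phi_{ij}(S)$, which is zero for $i\notin S$. Let $J_1(\boldsymbol c)$ be the largest expected revenue of a policy that starts with inventories $\boldsymbol c$. Writing $\|\cdot\|$ for the $\ell_1$ norm, the problem is

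$$\mathsf{opt}=\max\{J_1(\boldsymbol c):\boldsymbol c\in\mathbb Z^n_+,\ \|\boldsymbol c\|\le K\}.$$

We may take $K\le nT$. Polynomial time means polynomial in $T$ and in the size of the other data. The first assumption below holds throughout. The second holds only where stated.

**Assumption 2.1 (General Choice)** *We have $\phi_{ij}(S')\ge\phi_{ij}(S)$ whenever $i\in S'\subseteq S$. In polynomial time, we can evaluate $\phi_{ij}(S)$ and maximize $\sum_i p_i\,\phi_{ij}(S)$ over $S$ for any vector $\boldsymbol p$. For a given $\delta\in(0,1]$, we have $K\ge\delta T$ and $\lambda_{jt}\ge\delta$ for all $j$ and $t$.*

**Assumption 2.2 (Markov Chain Choice)** *A customer of type $j$ follows a Markov chain on $\mathcal C_j\cup\{0\}$, where $\mathcal C_j\subseteq\mathcal N$, and buys the first offered product that she visits. The no-purchase state $0$ is absorbing and is eventually reached. Each state is the initial one with probability at least $\delta$.*

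The multinomial logit model is the case in which successive states are independent, with probabilities proportional to the preference weights (Blanchet et al. 2016).

**Fluid Problems:** An *action* $a$ consists of a type and an assortment, and $\boldsymbol\phi_a\in\mathbb R^n_+$ is its vector of purchase probabilities. We identify actions of the same type that have the same vector. Let $\mathcal A_j$ be the set of actions of type $j$. For $\boldsymbol\tau'\in\mathbb R^m_+$, let $\mathcal W(\boldsymbol\tau')$ be the set of $\boldsymbol w\ge\boldsymbol 0$ with $\sum_{a\in\mathcal A_j}w_a=\tau'_j$ for all $j$, and let $\boldsymbol z(\boldsymbol w)=\sum_a w_a\boldsymbol\phi_a$. For $\boldsymbol x\in\mathbb R^n$, define

$$f(\boldsymbol x,\boldsymbol\tau')=\max_{\boldsymbol w\in\mathcal W(\boldsymbol\tau')}\sum_i r_i\min\{x_i,z_i(\boldsymbol w)\}=\min_{\boldsymbol 0\le\boldsymbol\mu\le\boldsymbol r}\Big\{\boldsymbol\mu\cdot\boldsymbol x+\sum_j\tau'_j\max_{a\in\mathcal A_j}(\boldsymbol r-\boldsymbol\mu)\cdot\boldsymbol\phi_a\Big\}.\tag{1}$$

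The second equality is the minimax theorem. Thus $f$ is concave, nondecreasing, positively homogeneous and 1-Lipschitz. We call a minimizer $\boldsymbol\mu$ a *dual solution*. It is a supergradient of $f$ in $\boldsymbol x$.

By substitutability, $\max_{a\in\mathcal A_j}\boldsymbol p\cdot\boldsymbol\phi_a=\max_{a\in\mathcal A_j}\boldsymbol p^+\cdot\boldsymbol\phi_a$ for all $\boldsymbol p$, so the convex hull of $\{\boldsymbol\phi_a:a\in\mathcal A_j\}$ is downward closed in $\mathbb R^n_+$. Hence (1) has a maximizer with $\boldsymbol z(\boldsymbol w)\le\boldsymbol x^+$, and we always use such a maximizer.

With $\tau_j=\sum_t\lambda_{jt}$, the function $f(\boldsymbol c,\boldsymbol\tau)$ is the surrogate of Bai et al. (2025). It is standard that $f(\boldsymbol c,\boldsymbol\tau)\ge J_1(\boldsymbol c)$. Its maximum over fractional stocks is

$$\mathsf{relax}=\max\{\boldsymbol r\cdot\boldsymbol z(\boldsymbol w):\boldsymbol w\in\mathcal W(\boldsymbol\tau),\ \|\boldsymbol z(\boldsymbol w)\|\le K\}.\tag{2}$$

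By Assumption 2.1, the ellipsoid method solves (1) and (2) in polynomial time. We fix a basic optimal solution $\boldsymbol w^*$ of (2). It uses at most $m+1$ actions, and hence at most two of each type. The *condition number* is

$$\kappa=\max\Big\{1,\ \tfrac1{\sqrt T}\,\mathrm{diam}\{\boldsymbol w\text{ feasible for (2)}:\boldsymbol r\cdot\boldsymbol z(\boldsymbol w)\ge\mathsf{relax}-\sqrt T\}\Big\},$$

where the diameter is in the $\ell_1$ norm. We always have $\kappa\le2\sqrt T$. If $\boldsymbol w^*$ is the unique optimal solution, then the objective decreases at a positive linear rate away from it. This rate is unchanged when $(T,\boldsymbol\tau,K)$ is scaled proportionally, so $\kappa$ stays bounded.

Fluid stocking is inadequate even when $\kappa$ is bounded. Take two equally likely types, where type $j$ considers only product $j$ and buys it with probability $\frac12$. Let $\boldsymbol r=(1,\frac12)$ and $K=T/2$. The unique maximizer of $f(\boldsymbol c,\boldsymbol\tau)$ is $(T/4,T/4)$. By the central limit theorem, moving $\epsilon\sqrt T$ units from the second product to the first gains $(\frac14-O(\epsilon))\,\epsilon\sqrt T$ for large $T$.

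**Recorded Demand:** A *rule* selects assortments without regard to availability. Each period, it observes an outcome in $\{\boldsymbol 0,\boldsymbol e_1,\ldots,\boldsymbol e_n\}$ whose mean is $\boldsymbol\phi_a$ for the selected action $a$. We call this outcome the recorded demand. The next lemma extends the inventory-agnostic bound of Bai et al. (2025) to rules that adapt to past outcomes.

**Lemma 2.3 (Implementation)** *If a rule has total recorded demand $\boldsymbol X$, then it can be turned into a policy that starts from $\boldsymbol c$ and earns at least $\sum_i r_i\,\mathbb E\min\{c_i,X_i\}$.*

*Proof:* When the rule selects $S$ for type $j$, offer the set $S'$ of products in $S$ that are in stock. Record a purchase of $i$ with probability $\phi_{ij}(S)/\phi_{ij}(S')\le1$. If nothing has been recorded, then record $i\in S\setminus S'$ with probability $\phi_{ij}(S)/(1-\sum_{k\in S'}\phi_{kj}(S))$. The recorded outcome has the required distribution. Each product either sells out or has a sale for every recorded demand. ■

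The *static solution* stocks $\lfloor z_i(\boldsymbol w^*)\rfloor$ units of product $i$ and selects $a\in\mathcal A_j$ with probability $w^*_a/\tau_j$. The variance of $X_i$ is at most its mean $z_i(\boldsymbol w^*)$, so this solution earns at least

$$\mathsf{relax}-n-\sqrt{nT}.\tag{3}$$

## 3. Surrogate Function and Main Results

Fix a positive integer $L\le T/2$. In the last $L$ periods, we mark an arriving customer of type $j$ as *flexible* with probability $\delta/\lambda_{jt}$. All other customers are *routine*. In expectation, each type has $\delta L$ flexible customers.

Within each type, let $w^\circ_a$ be proportional to $(w^*_a-\delta L/2)^+$, with $\sum_{a\in\mathcal A_j}w^\circ_a=\tau_j-\delta L$. Since $\boldsymbol w^*$ uses at most two actions of each type,

$$w^\circ_a\le(w^*_a-\delta L/2)^+.\tag{4}$$

For a routine customer of type $j$, we select action $a$ with probability $w^\circ_a/(\tau_j-\delta L)$. The total routine demand then has mean $\boldsymbol z^\circ=\boldsymbol z(\boldsymbol w^\circ)$. Let $\boldsymbol\xi$ be the recorded demand in the first $T-L$ periods minus its mean, and let $g(\boldsymbol y)=f(\boldsymbol y,\delta\boldsymbol 1)$. Our surrogate is the concave function

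$$F_L(\boldsymbol c)=\boldsymbol r\cdot\boldsymbol z^\circ+\mathbb E\,f(\boldsymbol c-\boldsymbol z^\circ-\boldsymbol\xi,\ \delta L\boldsymbol 1)=\boldsymbol r\cdot\boldsymbol z^\circ+L\,\mathbb E\,g\Big(\frac{\boldsymbol c-\boldsymbol z^\circ-\boldsymbol\xi}{L}\Big).$$

**Algorithm:**

**Step 1: (Stocking)** For each power of two $L\le T/2$, maximize a sample average of $F_L$ over $\{\boldsymbol c\ge\boldsymbol 0:\|\boldsymbol c\|\le K\}$. Round the solution down to obtain $\widehat{\boldsymbol c}_L$.

**Step 2: (Customization)** Pair each $\widehat{\boldsymbol c}_L$ with the policy in Section 5.

**Step 3: (Selection)** Simulate these candidates and the static solution, and return the best.

The algorithm does not need to know $\kappa$. For the analysis, let

$$d=n+m,\qquad B=d\sqrt{T\ln(dT)},\qquad L^*=100\,\kappa B/\delta^2.$$

**Theorem 3.1 (Performance Guarantees)** *The algorithm runs in polynomial time. Its expected revenue $\mathsf{alg}$ satisfies the following bounds, with absolute constants.*

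(*a*) *Under Assumption 2.1, $\mathsf{opt}-\mathsf{alg}=O\big(d\,\delta^{-1}\sqrt\kappa\,(T\ln(dT))^{1/4}\big)$.*

(*b*) *Under Assumptions 2.1 and 2.2, $\mathsf{opt}-\mathsf{alg}=O\big(d^4\,\delta^{-3}\,\kappa\,\ln^{3/2}(dT)\big)$.*

*Proof:* The sampled values in Step 1 lie in an interval of length $2T$. By Hoeffding's inequality, $O(nT^2\ln(nT))$ samples estimate $F_L$ within $\frac12$ at all feasible integer points with probability at least $1-1/T$. The sample average problem is a linear program whose columns are priced by assortment optimization, and rounding costs at most $n$. With this probability, $F_L(\widehat{\boldsymbol c}_L)\ge F_L(\boldsymbol c)-n-1$ for every feasible integer $\boldsymbol c$. Polynomially many simulations in Step 3 estimate every candidate within one with the same probability. Estimation errors and failures cost $O(1)$ in expectation.

If $L^*>T/4$, then by (3) the static solution loses $O(n+\sqrt{nL^*})$, and it also loses $O(nL^*/\sqrt T)$. These bounds imply (a) and (b).

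Otherwise, the algorithm tries some $L\in[L^*,2L^*]$. By Theorem 4.2 and (3),
$$F_L(\widehat{\boldsymbol c}_L)\ge\mathsf{opt}-n-2\ge\mathsf{relax}-3B.$$
Part (a) now follows from Theorem 5.1, and part (b) from Theorem 6.1. ■

**Theorem 3.2 (Complexity)** *Fix $\epsilon>0$ and $C>0$. Unless $NP=RP$, no randomized polynomial-time algorithm returns feasible stocking quantities $\boldsymbol c$ with either of the following guarantees.*

(*a*) *$\mathbb E\,J_1(\boldsymbol c)\ge\mathsf{opt}-(d/\delta)^C\,T^{1/2-\epsilon}$ on all multinomial logit instances with stationary arrivals that satisfy Assumptions 2.1 and 2.2.*

(*b*) *$\mathbb E\,J_1(\boldsymbol c)\ge\mathsf{opt}-(\kappa d/\delta)^C\,T^{1/4-\epsilon}$ on all instances that satisfy Assumption 2.1. This holds even for one customer type with a ranking-based model in which all nonzero purchase probabilities and all no-purchase probabilities are at least $\delta$.*

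The proof is in Appendices A to C. Since $\kappa\le2\sqrt T$, part (a) shows that the exponent of $\kappa$ cannot be lowered in either part of Theorem 3.1. Part (b) shows that the exponent $1/4$ cannot be lowered.

## 4. Stocking Decisions

We show that the surrogate does not undervalue the optimal stocking quantities. The next lemma is the only place where we use the definition of $\kappa$.

**Lemma 4.1 (Localization)** *Let $\beta\ge\sqrt T$ and $\boldsymbol w\in\mathcal W(\boldsymbol\tau')$. If $\|\boldsymbol\tau'-\boldsymbol\tau\|\le\beta$, $\|\boldsymbol z(\boldsymbol w)\|\le K+\beta$ and $\boldsymbol r\cdot\boldsymbol z(\boldsymbol w)\ge\mathsf{relax}-\beta$, then $\|\boldsymbol w-\boldsymbol w^*\|\le6\kappa\beta/\delta$.*

*Proof:* Move $\boldsymbol w$ into $\mathcal W(\boldsymbol\tau)$ by deleting weight or adding weight to empty assortments. This changes the vector and its objective value by at most $\beta$. Next, shift a fraction $\beta/(K+\beta)\le\beta/(\delta T)$ of every weight to the empty assortment of its type. This moves the vector by at most $2\beta/\delta$ and costs at most $\beta/\delta$.

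The result $\boldsymbol w'$ is feasible for (2) and within $3\beta/\delta$ of optimal. The point a fraction $\delta\sqrt T/(3\beta)$ of the way from $\boldsymbol w^*$ to $\boldsymbol w'$ is therefore within $\sqrt T$ of optimal, so $\|\boldsymbol w'-\boldsymbol w^*\|\le3\kappa\beta/\delta$. Adding the three distances gives the result. ■

**Theorem 4.2 (Upper Bound)** *If $L^*\le L\le T/2$ and $\boldsymbol c^*$ is an optimal stocking vector, then $F_L(\boldsymbol c^*)\ge\mathsf{opt}-1$.*

*Proof:* Let $\boldsymbol w$ attain $f(\boldsymbol c^*,\boldsymbol\tau)\ge\mathsf{opt}\ge\mathsf{relax}-2B$. Lemma 4.1 gives $\|\boldsymbol w-\boldsymbol w^*\|\le\delta L/2$, so $\boldsymbol w\ge\boldsymbol w^\circ$ by (4). Using $\boldsymbol w-\boldsymbol w^\circ$ in (1), we get

$$\boldsymbol r\cdot\boldsymbol z^\circ+f(\boldsymbol c^*-\boldsymbol z^\circ,\delta L\boldsymbol 1)\ge\mathsf{relax}-2B.\tag{5}$$

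*Coupling.* Draw the types of all customers, their marks, and the actions selected for the routine customers. Let $\boldsymbol A$ and $\boldsymbol A^f$ count all customers and flexible customers by type, and let $N^\circ_a$ count the routine customers with action $a$. For each action $a$, draw independent outcomes $\boldsymbol X_{a1},\boldsymbol X_{a2},\ldots$ with mean $\boldsymbol\phi_a$. The $k$-th routine customer with action $a$ receives $\boldsymbol X_{ak}$, so the routine demand is $\boldsymbol D=\sum_a\sum_{k\le N^\circ_a}\boldsymbol X_{ak}$.

Run the optimal policy on the same types, and give it the outcome $\boldsymbol X_{ak}$ on its $k$-th use of $a$. This leaves its distribution unchanged. Let $N^*_a$ be the number of times it uses $a$, and let $\boldsymbol X^*\le\boldsymbol c^*$ be its sales. Then $\mathsf{opt}=\mathbb E\,\boldsymbol r\cdot\boldsymbol z(\boldsymbol N^*)$.

Let $\mathcal G$ be generated by the types, marks, routine actions and routine outcomes. Define

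$$\boldsymbol\zeta=\sum_a\ \sum_{N^\circ_a<k\le N^*_a}(\boldsymbol X_{ak}-\boldsymbol\phi_a),\qquad G=\boldsymbol r\cdot\boldsymbol z(\boldsymbol N^\circ)+f(\boldsymbol c^*-\boldsymbol D,\boldsymbol A^f).$$

Given $\mathcal G$, the terms of $\boldsymbol\zeta$, taken in the order in which the policy sees them, are martingale differences. Let $\boldsymbol\mu$ be a $\mathcal G$-measurable dual solution for $f(\boldsymbol c^*-\boldsymbol D,\boldsymbol A^f)$. Then $\mathbb E\,\boldsymbol\mu\cdot\boldsymbol\zeta=0$. Conditioning on the routine demand of the first $T-L$ periods and using concavity gives $\mathbb E\,G\le F_L(\boldsymbol c^*)$.

*Comparison.* Consider the event that each of the vectors
$$\boldsymbol A-\boldsymbol\tau,\quad\boldsymbol A^f-\delta L\boldsymbol 1,\quad\boldsymbol N^\circ-\boldsymbol w^\circ,\quad\boldsymbol D-\boldsymbol z^\circ,\quad\boldsymbol\zeta,\quad\boldsymbol X^*-\boldsymbol z(\boldsymbol N^*)$$
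has norm at most $B$. Each has at most $d$ coordinates that can be nonzero. By the Azuma–Hoeffding inequality, the event fails with probability at most $12/(dT^2)$. We claim that, on this event,

$$\boldsymbol r\cdot\boldsymbol z(\boldsymbol N^*)\le G-\boldsymbol\mu\cdot\boldsymbol\zeta.\tag{6}$$

By (5) and the Lipschitz property, the right side is at least $\mathsf{relax}-6B$. We may therefore assume that the left side is also at least $\mathsf{relax}-6B$. Since $\boldsymbol N^*\in\mathcal W(\boldsymbol A)$ and $\|\boldsymbol z(\boldsymbol N^*)\|\le K+B$, Lemma 4.1 gives
$$\|\boldsymbol N^*-\boldsymbol w^*\|\le36\kappa B/\delta\le\delta L/2-B.$$
If $N^\circ_a>0$, then $w^\circ_a>0$, and (4) gives $N^\circ_a\le w^*_a-\delta L/2+B\le N^*_a$. Thus the optimal policy uses every routine outcome. It follows that $\boldsymbol N^*-\boldsymbol N^\circ\in\mathcal W(\boldsymbol A^f)$ and
$$\boldsymbol D+\boldsymbol z(\boldsymbol N^*-\boldsymbol N^\circ)+\boldsymbol\zeta=\boldsymbol X^*\le\boldsymbol c^*.$$
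Hence
$$\boldsymbol r\cdot\boldsymbol z(\boldsymbol N^*-\boldsymbol N^\circ)\le f(\boldsymbol c^*-\boldsymbol D-\boldsymbol\zeta,\boldsymbol A^f)\le f(\boldsymbol c^*-\boldsymbol D,\boldsymbol A^f)-\boldsymbol\mu\cdot\boldsymbol\zeta,$$
which is (6).

Outside the event, (6) fails by at most $4T$. Taking expectations gives $\mathsf{opt}\le F_L(\boldsymbol c^*)+48/(dT)$. The last term is below one because $T\ge2L^*$. ■

## 5. Assortment Customization Policy

Fix the stocking quantities $\boldsymbol c$, and index the last $L$ periods by the number $s=L,\ldots,1$ of periods remaining. The policy maintains a per-period inventory budget $\boldsymbol\rho_s$ for the flexible customers. We describe it as a rule and implement it through Lemma 2.3.

**Assortment Customization Policy:**

- **(Routine Customers)** Select actions according to $\boldsymbol w^\circ$, as in Section 3.
- **(Initialization)** After period $T-L$, set $\boldsymbol\rho_L=(\boldsymbol c-\boldsymbol z^\circ-\boldsymbol\xi)/L$.
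- **(Flexible Customers)** With $s$ periods remaining, find $\boldsymbol w^s\in\mathcal W(\delta\boldsymbol 1)$ that attains $g(\boldsymbol\rho_s)$ and satisfies $\boldsymbol z(\boldsymbol w^s)\le\boldsymbol\rho_s^+$. For a flexible customer, select action $a$ of her type with probability $w^s_a/\delta$.
- **(Update)** Let $\boldsymbol\omega_s$ be the recorded demand in the period minus its mean given the earlier periods. If $s\ge2$, set $\boldsymbol\rho_{s-1}=\boldsymbol\rho_s-\boldsymbol\omega_s/(s-1)$.

The budgets form a martingale. Let $R_s=\|\boldsymbol\rho_s-\boldsymbol\rho_L\|$. The conditional second moment of $\|\boldsymbol\omega_s\|_2$ is at most one, and $\sum_{k\ge s}k^{-2}\le2/s$. Moreover, by the Azuma–Hoeffding inequality, each coordinate of $\boldsymbol\rho_s-\boldsymbol\rho_L$ exceeds $u$ in absolute value with conditional probability at most $2e^{-su^2}$. Therefore,

$$\mathbb E\{R_s^2\mid\boldsymbol\xi\}\le2n/s,\qquad\mathbb E\{R_s^4\mid\boldsymbol\xi\}\le4n^4/s^2.\tag{7}$$

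**Theorem 5.1 (Policy Performance)** *The expected revenue $\mathsf{Rev}(\boldsymbol c)$ of the policy satisfies*
$$F_L(\boldsymbol c)-\mathsf{Rev}(\boldsymbol c)\ \le\ 1+\sum_{s=1}^L\mathbb E\{g(\boldsymbol\rho_L)-g(\boldsymbol\rho_s)\}\ \le\ 1+3\sqrt{nL}.$$

*Proof:* Let $\boldsymbol Y=\boldsymbol z^\circ+\boldsymbol\xi+\sum_{s\ge2}\boldsymbol\omega_s$, which has mean $\boldsymbol z^\circ$. The update gives $\sum_s\boldsymbol\rho_s=L\boldsymbol\rho_L-\sum_{s\ge2}\boldsymbol\omega_s$, so $\boldsymbol c=\boldsymbol Y+\sum_s\boldsymbol\rho_s$. The total recorded demand is $\boldsymbol X=\boldsymbol Y+\sum_s\boldsymbol z(\boldsymbol w^s)+\boldsymbol\omega_1$. A minimum of sums is at least the sum of the minima, and the negative part of $\boldsymbol\omega_1$ has norm at most one. Thus
$$\sum_i r_i\min\{c_i,X_i\}\ge\boldsymbol r\cdot\boldsymbol Y+\sum_s g(\boldsymbol\rho_s)-1.$$
Taking expectations and using Lemma 2.3 gives the first inequality. The second follows from $g(\boldsymbol\rho_L)-g(\boldsymbol\rho_s)\le R_s$ and (7). ■

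## 6. Policy Performance under the Markov Chain Choice Model

The last step above ignores that $\boldsymbol\rho_s-\boldsymbol\rho_L$ has mean zero, so that only the curvature of $g$ matters. We now bound the average curvature at the random point $\boldsymbol\rho_L$.

**Theorem 6.1 (Markov Chain Choice)** *Suppose that Assumption 2.2 holds, $L^*\le L\le T/2$, and $\boldsymbol c$ is feasible with $F_L(\boldsymbol c)\ge\mathsf{relax}-3B$. Then*
$$F_L(\boldsymbol c)-\mathsf{Rev}(\boldsymbol c)=O\Big(\frac{n^3L\ln T}{\delta\sqrt T}\Big).$$

We keep these hypotheses throughout the section. Let $a_j$ be the action of type $j$ with the largest weight in $\boldsymbol w^*$, and let $S_j\subseteq\mathcal C_j$ be its assortment. The products in $\bigcup_jS_j$ are *main* products, and the others are *reserve* products. Define
$$\widehat{\boldsymbol y}=(\boldsymbol c-\boldsymbol z^\circ)/L,\qquad\gamma=\delta^2/(24\kappa),\qquad\mathcal Y=\{\boldsymbol y\ge\boldsymbol 0:\|\boldsymbol y-\widehat{\boldsymbol y}\|\le\gamma\}.$$
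By the definition of $f$ and Jensen's inequality,

$$f(\boldsymbol c,\boldsymbol\tau)\ge\boldsymbol r\cdot\boldsymbol z^\circ+L\,g(\widehat{\boldsymbol y})\ge F_L(\boldsymbol c)\ge\mathsf{relax}-3B.\tag{8}$$

**Lemma 6.2 (Shadow Prices of Reserve Products)** *We can choose a dual solution $\boldsymbol\mu(\boldsymbol y)$ for $g(\boldsymbol y)$ at every $\boldsymbol y\in\mathcal Y$ so that, whenever two of these solutions differ, their largest coordinate difference is attained at a main product.*

*Proof:* Let $\boldsymbol w$ attain $f(L\boldsymbol y,\delta L\boldsymbol 1)$. By (8), Lemma 4.1 applies to $\boldsymbol w^\circ+\boldsymbol w$ with $\beta=3B+L\gamma$, and it gives $\|\boldsymbol w^\circ+\boldsymbol w-\boldsymbol w^*\|<\delta L/2$. Since $w^*_{a_j}\ge\tau_j/2\ge\delta L$, inequality (4) implies $w_{a_j}>0$. Take any dual solution $\boldsymbol\mu$ and put $\boldsymbol p=\boldsymbol r-\boldsymbol\mu$. By complementary slackness, $S_j$ is an optimal assortment for type $j$ at the prices $\boldsymbol p$.

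Let $V_j(i)$ be the expected price paid by a customer of type $j$ who starts in state $i$ and is offered $S_j$. Assortment optimization is an optimal stopping problem (Blanchet et al. 2016), and every state has positive initial probability. Hence $S_j$ is optimal if and only if
$$V_j(i)=\max\Big\{p_i,\ \sum_kP^j_{ik}V_j(k)\Big\}\quad\text{for all }i\in\mathcal C_j,$$
where $P^j$ is the transition matrix.

For every reserve product $i$, raise $p_i$ to $\min\{r_i,\ \min_{j:i\in\mathcal C_j}V_j(i)\}$. The functions $V_j$ do not change, and the equations still hold. In the dual objective in (1), the maxima are therefore unchanged, while $\boldsymbol\mu\cdot\boldsymbol y$ does not increase. Let $\boldsymbol\mu(\boldsymbol y)$ be the resulting dual solution.

Each $V_j(i)$ is a fixed nonnegative combination of main prices with total weight at most one. Thus each reserve coordinate of $\boldsymbol\mu(\boldsymbol y)$ is a fixed function of the main coordinates that is 1-Lipschitz in the maximum norm. ■

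We can now control the curvature in every direction by the curvature along the main coordinates. Define
$$\mathsf{curv}(\boldsymbol y,u)=\sum_{k\text{ main}}\big[2g(\boldsymbol y)-g(\boldsymbol y+u\boldsymbol e_k)-g(\boldsymbol y-u\boldsymbol e_k)\big].$$
By concavity, each term is nonnegative and nondecreasing in $u\ge0$.

**Lemma 6.3 (Linearization Error)** *If $\boldsymbol y,\boldsymbol y'\in\mathcal Y$ and $\|\boldsymbol y'-\boldsymbol y\|\le R$, then*
$$g(\boldsymbol y)+\boldsymbol\mu(\boldsymbol y)\cdot(\boldsymbol y'-\boldsymbol y)-g(\boldsymbol y')\le\mathsf{curv}(\boldsymbol y,2R).$$

*Proof:* Write $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol y)$, $\boldsymbol\mu'=\boldsymbol\mu(\boldsymbol y')$ and $M=\|\boldsymbol\mu-\boldsymbol\mu'\|_\infty$. By the supergradient inequality at $\boldsymbol y'$, the left side is at most $(\boldsymbol\mu-\boldsymbol\mu')\cdot(\boldsymbol y'-\boldsymbol y)\le MR$. This settles the case $M=0$.

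Otherwise, Lemma 6.2 gives $\boldsymbol e=\pm\boldsymbol e_k$, with $k$ a main product, such that $(\boldsymbol\mu-\boldsymbol\mu')\cdot\boldsymbol e=M$. The supergradient inequalities give
$$\begin{aligned}
g(\boldsymbol y+2R\boldsymbol e)&\le g(\boldsymbol y')+\boldsymbol\mu'\cdot(\boldsymbol y-\boldsymbol y')+2R\,\boldsymbol\mu'\cdot\boldsymbol e\le g(\boldsymbol y)+MR+2R\,\boldsymbol\mu'\cdot\boldsymbol e,\\
g(\boldsymbol y-2R\boldsymbol e)&\le g(\boldsymbol y)-2R\,\boldsymbol\mu\cdot\boldsymbol e.
\end{aligned}$$
Adding the two lines yields $\mathsf{curv}(\boldsymbol y,2R)\ge MR$. ■

**Lemma 6.4 (Smoothing by Demand Noise)** *For $u\ge1/L$, we have $\mathbb E\,\mathsf{curv}(\boldsymbol\rho_L,u)\le6nu^2L/(\delta\sqrt T)$.*

*Proof:* Fix a main product $k$. A routine customer of type $j$ receives $a_j$ with probability at least $\frac12$. In each of the first $T-L$ periods, the outcomes $\boldsymbol e_k$ and $\boldsymbol 0$ therefore both have probability at least $\delta^2/2$. We may generate the outcomes so that each period, with probability $\delta^2$, is a fair coin flip between these two.

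Condition on which periods are coin flips and on the outcomes of all other periods. If there are $H$ flips, then $L\boldsymbol\rho_L$ varies only in coordinate $k$, over a shifted copy of the integers, and no point has probability above $(H+1)^{-1/2}$. Since $H$ is binomial,
$$\mathbb E(H+1)^{-1/2}\le\big(\mathbb E(H+1)^{-1}\big)^{1/2}\le\sqrt2/(\delta\sqrt T).$$

Let $\psi$ be the restriction of $\boldsymbol x\mapsto L\,g(\boldsymbol x/L)$ to this line, and let $b=\lceil uL\rceil\le2uL$. The increments $\psi(x+b)-\psi(x)$ are nonincreasing and lie in $[0,b]$. Telescoping in each residue class modulo $b$ shows that $2\psi(x)-\psi(x+b)-\psi(x-b)$ sums to at most $b^2$ over the lattice. The expected $k$-th term of $\mathsf{curv}(\boldsymbol\rho_L,u)$ is thus at most $(b^2/L)\cdot\sqrt2/(\delta\sqrt T)$. ■

*Proof of Theorem 6.1:* We first control negative budgets. Let $\boldsymbol w$ attain $f(\boldsymbol c,\boldsymbol\tau)$. By (8) and Lemma 4.1, $\|\boldsymbol w-\boldsymbol w^*\|\le\delta L/4$. Hence $\boldsymbol w\ge\boldsymbol w^\circ$, and $w_a-w^\circ_a\ge\delta L/4$ whenever $w^\circ_a>0$. Nonzero purchase probabilities are at least $\delta$, so $\widehat y_i\ge\delta^2/4>\gamma$ whenever $z^\circ_i>0$. If $z^\circ_i=0$, then $\rho_{Li}=\widehat y_i\ge0$, and the budget of product $i$ stops changing once it is nonpositive. For such a product, $\rho_{si}\ge-1/s$ for all $s$.

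The event $\|\boldsymbol\xi\|>B$ has probability at most $2n/(dT)^2$, so by (7) it contributes $O(1)$ to the sum in Theorem 5.1. Suppose that $\|\boldsymbol\xi\|\le B$. Then $\|\boldsymbol\rho_L-\widehat{\boldsymbol y}\|\le\gamma/2$ and $\boldsymbol\rho_L\in\mathcal Y$. Given $\boldsymbol\xi$, the difference $g(\boldsymbol\rho_L)-g(\boldsymbol\rho_s)$ has the same mean as
$$E_s=g(\boldsymbol\rho_L)+\boldsymbol\mu(\boldsymbol\rho_L)\cdot(\boldsymbol\rho_s-\boldsymbol\rho_L)-g(\boldsymbol\rho_s).$$

If $R_s>\gamma/2$, then $E_s\le R_s\le2R_s^2/\gamma$, because all dual solutions lie in $[0,1]^n$. If $R_s\le\gamma/2$, then $\boldsymbol\rho_s^+\in\mathcal Y$, $\|\boldsymbol\rho_s^+-\boldsymbol\rho_L\|\le R_s$ and $\|\boldsymbol\rho_s^+-\boldsymbol\rho_s\|\le n/s$. In this case, Lemma 6.3 gives $E_s\le\mathsf{curv}(\boldsymbol\rho_L,2R_s)+n/s$.

Put $u_\ell=2^\ell n/\sqrt s$. By (7), $\mathbb P\{R_s>u_\ell\mid\boldsymbol\xi\}\le4\cdot16^{-\ell}$. Lemma 6.4 then gives
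$$\mathbb E\,\mathsf{curv}(\boldsymbol\rho_L,2R_s)\le\mathbb E\,\mathsf{curv}(\boldsymbol\rho_L,2u_0)+\sum_{\ell\ge0}4\cdot16^{-\ell}\,\mathbb E\,\mathsf{curv}(\boldsymbol\rho_L,4u_\ell)=O\Big(\frac{n^3L}{s\,\delta\sqrt T}\Big).$$
The remaining terms have expectation $O(n/(\gamma s))$, which is of no larger order because $L\ge L^*$. Summing over $s$ in Theorem 5.1 completes the proof. ■

## 7. Conclusions

We determined the best polynomial-time exponents for the loss in coordinated stocking and customization, under Assumptions 2.1 and 2.2. When the fluid problem is well conditioned, the firm needs to steer demand only in the last $\widetilde O(\sqrt T)$ periods, provided that it stocks in anticipation of doing so. Under Markov chain choice, the resulting loss is polylogarithmic. Under general choice, products stocked in quantities of order $\sqrt T$ can carry a hard pooling problem of their own, which is the source of the fourth root.

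Our bounds are informative for long horizons, and we have not optimized their dependence on $n$, $m$ and $1/\delta$. They do not improve the constant-factor guarantees for small inventories. It remains open whether the logarithm in Theorem 3.1(b) can be removed while keeping the other factors polynomial, and what is attainable when some customer types stop arriving before the end of the horizon.

## Appendix A: Common Elements of the Reductions

We reduce from the following problem. We are given a $\Delta$-regular graph $(V,E)$ whose vertices are split into independent sets $V_1,\ldots,V_s$, each of size at least two, and we ask whether it has a clique of size $s$. This problem is NP-hard. Independent set is NP-hard on cubic graphs (Garey and Johnson 1979), so clique is NP-hard on regular graphs. Given a regular graph, take $s$ copies of its vertex set and join vertices in different copies when their originals are adjacent.

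Let $\mathcal P=\{\boldsymbol x\in[0,1]^V:\sum_kx_k=s\}$ and
$$\Xi(\boldsymbol x)=\sum_{kl\in E}\sqrt{4-x_k-x_l}.$$
This function is concave, so its minimum over $\mathcal P$ is attained at the indicator of a set of $s$ vertices. If the set spans $e$ edges, then $\Delta s-2e$ edges leave it, so $\Xi$ equals a constant minus $(2\sqrt3-2-\sqrt2)\,e$. Let $\Xi_0$ be the value for $e=\binom s2$. The minimum is $\Xi_0$ if the clique exists and is at least $\Xi_0+0.04$ otherwise.

We take $|V|$ large and set $\eta=|V|^{-\alpha}$ for a large absolute constant $\alpha$. The horizon $T$ is a sufficiently large power of $|V|$, chosen last. The notation $O^*(\cdot)$ hides a power of $|V|$ whose exponent depends on neither $\alpha$ nor $T$. Each reduction specifies an integer $N$ and uses
$$v=\eta^4,\qquad\sigma=\sqrt{vN},\qquad\Gamma=\sqrt{N/\eta}.$$
A quantity is *negligible* if it is $O^*(\sqrt\eta\,\sigma)$. We allow revenues up to $1/\eta$, since rescaling them changes losses by a fixed power of $|V|$. Each reduction establishes the following property.

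**(P)** *Suppose that the clique exists and $\boldsymbol c$ is feasible with $J_1(\boldsymbol c)\ge\mathsf{opt}-\sqrt\eta\,\sigma$. Then a vector $\boldsymbol x$, computed directly from $\boldsymbol c$, lies within $O^*(\sqrt\eta)$ of $\mathcal P$ and satisfies $\Xi(\boldsymbol x)\le\Xi_0+O^*(\sqrt\eta)$.*

Property (P) implies Theorem 3.2. Up to fixed powers of $|V|$, the quantity $\sqrt\eta\,\sigma$ is $T^{1/2}$ in Appendix B and $T^{1/4}$ in Appendix C. The ratio $d/\delta$, and in Appendix C also $\kappa$, is bounded by a fixed power of $|V|$. For large enough $T$, Markov's inequality shows that the hypothesized algorithm returns a vector $\boldsymbol c$ as in (P) with probability at least $\frac12$. We project $\boldsymbol x$ onto $\mathcal P$ and accept if $\Xi\le\Xi_0+0.02$ at the projection. This test never accepts a graph without the clique, so $NP=RP$.

**Lemma A.1 (Mismatch Cost)** *Let $D$ be a sum of finitely many indicators whose conditional probabilities given the past are $q_t\le2v$, and let $\Lambda=\sum_tq_t$. For constants $c$ and $y\ge0$,*
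$$\mathbb E|D-c|\ge\sqrt{2y/\pi}-\mathsf{err},\qquad\mathbb E|D-y|\le\sqrt{2y/\pi}+\mathsf{err},$$
*where $\mathsf{err}=\mathbb E|\Lambda-y|+2\sqrt{v\,\mathbb E\Lambda}+O(1)$.*

*Proof:* Generate the indicators from a unit-rate Poisson process $\Pi$, giving period $t$ the next $q_t$ units of time. If this interval contains a point, set the indicator to one. Otherwise, set it to one with the probability that makes its mean $q_t$. The indicator minus the number of points has conditional mean zero and conditional second moment at most $2q_t^2$. Thus $\mathbb E|D-\Pi(\Lambda)|\le2\sqrt{v\,\mathbb E\Lambda}$.

Since $\Lambda$ is a bounded stopping time, $\mathbb E|\Pi(\Lambda)-\Pi(y)|=\mathbb E|\Lambda-y|$. By the $L^1$ Berry–Esseen theorem (Chen et al. 2011), $\Pi(y)$ is within Wasserstein distance $O(1)$ of a normal variable with mean and variance $y$. The mean absolute deviation of that variable from $c$ is smallest at $c=y$, where it equals $\sqrt{2y/\pi}$. ■

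To evaluate a fixed plan with recorded demand $\boldsymbol X$, we use the following identity, which holds for every $\theta$:

$$r_i\,\mathbb E\min\{c_i,X_i\}=\theta c_i+(r_i-\theta)\,\mathbb EX_i-\Big[(r_i-\theta)\,\mathbb E(X_i-c_i)^++\theta\,\mathbb E(c_i-X_i)^+\Big].\tag{9}$$

Suppose that $X_i$ is a sum of at most $|V|N$ independent indicators, $0\le\theta\le1$ and $0\le r_i-\theta=O^*(\eta^3)$. If $c_i=\lfloor\mathbb EX_i-\Gamma\rfloor$, then the bracket is negligible. Indeed, its first term is $O^*(\eta^3\Gamma)$, and by Hoeffding's inequality its second term is $O^*(\sqrt N\,e^{-2/(\eta|V|)})$. We refer to this choice as *understocking*.

## Appendix B: Complexity under the Multinomial Logit Model

We prove Theorem 3.2(a). There is one type for each vertex, arriving with probability $1/|V|$, and $T=|V|N$. There is a product with revenue 1 for each vertex and a product with revenue 2 for each edge. Type $k$ gives weight one to product $k$ and to the no-purchase option, weight $v$ to each edge at $k$, and weight zero to all other products.

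Let $\theta=1-\Delta v$, and let $\phi_{0k}(S)$ be the no-purchase probability. Direct calculation gives

$$\sum_i(r_i-\theta)\,\phi_{ik}(S)=\Delta v-\sum_{e\ni k,\ e\notin S}v\,\phi_{0k}(S).\tag{10}$$

For a set $Q$ of $s$ vertices, consider the plan that always selects $Q\cup E$. By regularity, its total expected demand $K_0=sN/2+O^*(vN)$ does not depend on $Q$. Set $K=\lceil K_0-s\Gamma\rceil$ and $U=\theta K+\Delta vT$. Both assumptions hold with $\delta=v/3$.

*Revenue from a clique.* Let $Q$ be a clique, and let $\boldsymbol x^Q$ be its indicator. Under this plan, the edge $e=kl$ has mean demand $\frac{vN}2(4-x^Q_k-x^Q_l)(1+O^*(v))$. Stock each edge at its mean demand rounded down, and understock the products in $Q$. This uses between $K-O^*(1)$ and $K$ units. By Lemma 2.3, (9), (10) and Lemma A.1,

$$\mathsf{opt}\ge U-\sigma\,\Xi_0/\sqrt\pi-\text{negligible}.\tag{11}$$

*Recovering the clique.* Let $\boldsymbol c$ be as in (P), follow its optimal policy, and let $\ell_i$ be the leftover stock of product $i$. Whenever a type $k\in e$ is offered a set $S\not\ni e$, generate a missed demand for $e$ with probability $v\,\phi_{0k}(S)$. Let $M_e$ count these missed demands, and let $D_e$ be $M_e$ plus the sales of $e$. By (10),

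$$U-J_1(\boldsymbol c)=\theta\Big(K-\|\boldsymbol c\|+\sum_i\mathbb E\,\ell_i\Big)+\sum_e\mathbb E\,M_e\ \ge\ \theta\sum_e\mathbb E|D_e-c_e|.\tag{12}$$

By (11), every term in the middle expression is $O^*(\sigma)$. Put $x_k=2c_k/N$. A vertex product has expected sales at most $N/2$, and the edge products have total expected sales $O^*(vN)$. Hence $\boldsymbol x$ is within $O^*(\eta)$ of $\mathcal P$.

Let $A_k$ be the number of arrivals of type $k$. Let $Y_k$ and $Z_k$ be the sums of $\phi_{0k}(S)$ and $\phi_{kk}(S)$ over these arrivals. Choice probabilities add up to one, so
$$(1+\Delta v)\,Y_k=A_k-Z_k+W_k,$$
where $W_k$ is the sum of the probabilities of missed demands by type $k$. We have $\mathbb E|A_k-N|\le\sqrt N$, $\mathbb E|Z_k-c_k|\le\sqrt N+\mathbb E\,\ell_k$ and $\mathbb E\,W_k=O^*(\sigma)$.

The conditional probabilities that generate $D_{kl}$ add up to $v(Y_k+Y_l)$. In expected absolute value, this sum is therefore within $O^*(v\sqrt N)$ of the constant $\frac{vN}2(4-x_k-x_l)/(1+\Delta v)$. Lemma A.1 and (12) give
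$$U-J_1(\boldsymbol c)\ge\sigma\,\Xi(\boldsymbol x)/\sqrt\pi-\text{negligible}.$$
Comparing with (11) proves (P). ■

## Appendix C: Complexity under a Ranking-Based Model

We prove Theorem 3.2(b). There is one customer type, and a customer arrives in every period. Take $T$ to be a perfect square, and let $N=\eta^{-12}\sqrt T$, $\nu=\eta^3$ and $p=1/(8|V|)$. The products are the vertices, the edges, and two further products $u$ and $b$. A customer draws a list and buys the first offered product on it.

| List | Probability |
|---|---|
| The vertices of $V_j$ in a fixed order, for each $j$ | $2p$ |
| $(k,u)$, for each vertex $k$ | $p$ |
| $(k,e)$, for each edge $e$ and each endpoint $k$ | $v/2$ |
| $(e)$, for each edge $e$ | $v$ |
| All products in a fixed order, starting with $V_1$ and ending with $b$ | $v$ |

With the remaining probability, which exceeds $\frac12$, the list is empty.

The assortment problem is solvable in polynomial time for any prices. Enumerate the first offered product on the last list and whether $u$ is offered. Offer each undecided edge exactly when its price is positive. The problem then separates over the sets $V_j$. In each of them, enumerate the first offered vertex, after which the contributions of the later vertices are additive.

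The *margin* of a product is its revenue minus one. Vertices have margin $\nu$, product $u$ has margin $2\nu$, and edges have margin one. We classify assortments, and the periods in which they are offered, as follows:

- An assortment is *plain* if it is contained in $\{b\}$.
- It is *good* if it contains $u$ and exactly one vertex from each $V_j$.
- It is *bad* otherwise.

Product $b$ sells only in plain periods. In a good assortment with vertex set $Q$, a vertex $k\in Q$ sells with a probability $p_k\ge3p$ that does not depend on $Q$. An offered edge $kl$ sells with probability $\frac v2(4-x^Q_k-x^Q_l)$. If all edges are offered, then the expected margin $h\in[\nu/4,\nu/2]$ and the purchase probability $q$ do not depend on $Q$. Every good assortment has purchase probability at least $\frac18$.

If the offered vertex set $Q$ meets $s'$ of the sets $V_j$, then the first two kinds of lists contribute the expected margin
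$$\nu p\,\big[2s'+|Q|+2(|V|-|Q|)\,\mathbf 1(u\text{ is offered})\big].$$
The bracket is an integer and is largest exactly for good assortments. Outside plain periods, the other lists contribute $O^*(v)$. Thus a bad assortment has expected margin at most $h-\nu p/2$. We set $r_b=1+h/v$, so $\{b\}$ has expected margin $h$ and $1/(4\eta)\le r_b\le1/\eta$.

Generate the demand for $b$ in successive plain periods from a separate sequence of Bernoulli$(v)$ variables, with partial sums $Z(\cdot)$. Let $c^\circ$ be a $(1-1/r_b)$-quantile of $Z(T-N)$. Breaking ties at random, choose an event $\mathcal E$ of probability $1-1/r_b$ such that $Z(T-N)\le c^\circ$ on $\mathcal E$ and $Z(T-N)\ge c^\circ$ off $\mathcal E$. Define
$$G_0=r_b\,\mathbb E\min\{c^\circ,Z(T-N)\}-c^\circ=r_b\,\mathbb E\{\mathbf 1(\mathcal E)\,Z(T-N)\},$$
$$K=c^\circ+\lceil qN-(s+1)\Gamma\rceil,\qquad U=K+G_0+hN.$$
By Chebyshev's inequality, $K=vT+(q-v)N+O^*(\sqrt T)$. The requirements of the theorem hold with $\delta=v/2$.

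*Condition number.* No assortment has expected margin above $h$, and mixing $\{b\}$ with a good assortment gives $\mathsf{relax}=K+hT$. A solution within $\sqrt T$ of this value puts weight $O^*(\sqrt T/\nu)$ on bad and empty assortments. The capacity constraint then limits its weight on good assortments to $O^*(N)$. All remaining weight is on $\{b\}$, so $\kappa=O^*(\eta^{-12})$.

*Revenue from a clique.* Given a clique $Q$, select $\{b\}$ for $T-N$ periods and $Q\cup E\cup\{u\}$ for $N$ periods. Stock $c^\circ$ units of $b$, stock each edge at its mean demand rounded down, and understock $u$ and the products in $Q$. By Lemma 2.3, (9) with $\theta=1$ and Lemma A.1, inequality (11) holds with the present value of $U$.

*First-order structure.* Let $\boldsymbol c$ be as in (P), follow its optimal policy, and let $\ell_i$ be the leftover stock. The difference $\mathsf{relax}-J_1(\boldsymbol c)$ is the sum of the unused capacity, the expected leftovers, and the expected shortfalls of the per-period margins from $h$. By (3), it is $O^*(\sqrt T/\eta)$. Hence the expected number of bad or empty periods is $O^*(\eta^{-4}\sqrt T)=O^*(\eta^8N)$.

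Let $H$ count the periods that are not plain, $H^{\rm bad}$ the bad periods, and $H_k$ the good periods in which vertex $k$ is offered. Comparing the sales of $k$ with the sum of its purchase probabilities gives

$$\mathbb E|p_kH_k-c_k|\le\sqrt{c_k}+\mathbb E\,\ell_k+\mathbb E\,H^{\rm bad}.\tag{13}$$

For every $j$, we have $H=H^{\rm bad}+\sum_{k\in V_j}H_k$, so $\mathbb E|H-\mathbb EH|=O^*(\eta^8N)$. Up to an error of the same order, the expected total sales equal both $K$ and $vT+(q-v)\,\mathbb EH$. Therefore $\mathbb E|H-N|=O^*(\eta^8N)$.

Put $x_k=c_k/(p_kN)$. By (13), $\sum_{k\in V_j}x_k=1+O^*(\eta^8)$ for every $j$, so $\boldsymbol x$ is within $O^*(\eta^8)$ of $\mathcal P$.

*Separating product $b$.* Write $\mathbb E'$ for expectation given $\mathcal E$. By Hoeffding's inequality and a union bound over the values of $H$,
$$\mathbb E|Z(T-H)-Z(T-N)+v(H-N)|\le\sqrt{\mathbb E|H-N|\,\ln T}+O(1).$$
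This remains negligible after multiplication by $r_b$. Bound the sales of $b$ by $Z(T-H)$ on $\mathcal E$ and by $c_b$ off $\mathcal E$. Since $r_b\,v\,\mathbb P(\mathcal E)=h$, the expected revenue from $b$, minus $c_b$, is at most
$$G_0-h\,(\mathbb E'H-N)+\text{negligible}.$$

Let $W$ be the revenue from the other products minus their total stock. Let $\mathcal L$ be the conditional expectation, given $\mathcal E$, of their leftovers plus the margin shortfalls in periods that are not plain. Conditioning on $\mathcal E$ does not affect the purchase probabilities in these periods, so $\mathbb E'W=h\,\mathbb E'H-\mathcal L$. On every sample path,
$$W\le\sum_{i\ne b}(r_i-1)\,c_i=\mathbb E'\Big\{W+\sum_{i\ne b}r_i\ell_i\Big\}\le\mathbb E'W+2\mathcal L.$$
Using this bound off $\mathcal E$ gives $\mathbb EW\le\mathbb E'W+2\mathcal L/r_b$. Therefore,
$$J_1(\boldsymbol c)\le U-(1-2/r_b)\,\mathcal L+\text{negligible}.$$
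Together with (11), this yields

$$\mathcal L\le\sigma\,\Xi_0/\sqrt\pi+\text{negligible}.\tag{14}$$

*Recovering the clique.* By (14), $\mathbb E'H^{\rm bad}=O^*(\sigma/\nu)$. Inequality (13) also holds under $\mathbb E'$, so $\mathbb E'|H_k-x_kN|=O^*(\sqrt N/\eta)$.

For an edge $e=kl$, let $D_e$ count the good periods in which the customer would buy $e$ if it were offered. The corresponding conditional probabilities add up to $\frac v2(4\sum_{i\in V_1}H_i-H_k-H_l)$. Under $\mathbb E'$, this sum has mean absolute deviation $O^*(\eta\sigma)$ from a constant of the form $\frac{vN}2(4-x_k-x_l+O^*(\eta^8))$.

The quantity $|D_e-c_e|$ is at most the leftover stock of $e$, plus its demand in good periods in which it is not offered, plus its sales in bad periods. Summed over the edges, the first two terms have conditional expectation at most $\mathcal L$, and the third has conditional expectation $O^*(v\sigma/\nu)=O^*(\eta\sigma)$. Lemma A.1, applied under $\mathbb E'$, gives
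$$\mathcal L\ge\sigma\,\Xi(\boldsymbol x)/\sqrt\pi-\text{negligible}.$$
Comparing with (14) proves (P). ■
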